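# Sharp Finite-time Bounds for Distributed Detection in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies log-linear distributed detection when $n$ agents receive i.i.d. signals with log-likelihoods bounded by $B$ and communicate through i.i.d. symmetric stochastic matrices $W(t)$. Shahrampour, Rakhlin and Jadbabaie stated a high-probability bound in which the network enters only through $B\log n/\gamma$, where $\gamma$ is the spectral gap of $\mathbb E[W(t)]$. We show that this bound fails for every failure probability $\delta<1/2$, whatever its constants, and we find its replacement. Let $\beta$ be the spectral gap of $\mathbb E[W(t)^2]$ and $m$ the number of states. At any given time, with probability at least $1-\delta$, the log-beliefs of an agent and of the centralized detector differ by $O\big(B\log n/\gamma+B\log(m/\delta)/\sqrt{\gamma\beta}\big)$. For two states, $B\ge3$, and $\gamma,\delta$ below absolute constants, we determine the worst case up to constant factors at *every horizon*. Under the same restrictions, with a floor on the self-weights in place of $\beta$, we determine the worst case over horizons up to a doubly logarithmic factor. The last lower bound comes from a random network that occasionally runs an *error-correcting code*.

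## I. Introduction

In many sensor and social networks, no single agent can identify the state of the world from its own observations. Early work on distributed detection sends the observations to a fusion center [1], [2]. In social learning models the agents instead combine their beliefs with those of their neighbors [3]. A widely studied rule averages log-beliefs, and it learns the true state exponentially fast [4], [5].

The asymptotic behavior of this rule is known in detail. For random networks, Bajović et al. [6] show that long disconnections determine the exponential rate of consensus in probability, and Bajović [7] obtains large deviation bounds for the beliefs. For fixed networks, Huang and Wang [8] and Scala et al. [9] study the limiting ratio between decentralized and centralized error probabilities. Carpentiero et al. [10] find the smallest ratio that any algorithm can achieve. All of these works hold the network model fixed while time grows.

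Finite-time bounds show how the size and connectivity of the network affect learning. They were obtained for fixed networks in [11] and for deterministic switching in [12]. For i.i.d. networks, Shahrampour, Rakhlin and Jadbabaie [13, Proposition 2] state that, with probability at least $1-\delta$,

$$\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\le-\mathcal I t+\sqrt{2B^2t\log\frac m\delta}+\frac{8B\log n}{\gamma}+\log m. \tag{1}$$

Here $\mu_{i,t}$ is the belief of agent $i$, $\mathcal I$ is the asymptotic rate, and $\gamma$ is the spectral gap of the *expected* matrix. The usual analysis of random averaging relies instead on the gap $\beta$ of the expected *squared* matrix. In particular, the method of Duchi, Agarwal and Wainwright [14, Theorem 3] gives a network term of order $B\log(nt/\delta)/\beta$. The two gaps coincide for pairwise gossip [15]. However, $\beta$ is much smaller than $\gamma$ when agents mostly exchange their statistics and keep little of their own.

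In this paper we ask how much of (1) can be retained. Its proof in [13] conditions on the matrices but centers at the unconditional mean, and so omits the fluctuation caused by the network. We show that (1) is false, even for Metropolis weights. We then prove that the term $8B\log n/\gamma$ can be kept if one adds a term of order $B\log(m/\delta)/\sqrt{\gamma\beta}$. For i.i.d. signals this improves on the bound from [14] in two ways: $\beta$ is replaced by the *geometric mean* of the gaps, and $\log n$ no longer multiplies any power of $1/\beta$.

For two states, $B\ge3$ and small $\gamma,\delta$, we prove a matching lower bound at every horizon. We also give nearly matching bounds, at the worst horizon, when the self-weights are bounded below, as assumed in [6]. All lower bounds concern the log-linear rule. The fixed-network theorem of [13] is not affected by our counterexample.

Section II describes the model. Section III states and discusses the results, and Section IV concludes. The proofs are in the Appendix.

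## II. The Problem Setting and Algorithm

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathbf e_k$, $\mathbb 1$, $J$ | $k$-th unit vector, all-ones vector, $\mathbb 1\mathbb 1^\top/n$ |
| $\langle x,y\rangle$, $\Vert x\Vert$ | $\frac1n\sum_i x(i)y(i)$ and the associated norm |
| $\bar x$, $x^\circ$ | The average $\langle\mathbb 1,x\rangle$ and the centered vector $x-\bar x\mathbb 1$ |
| $\sigma_2(W)$ | Second largest singular value of $W$ |
| $c$, $C$ | Positive absolute constants, which may change between lines |

Products, functions and inequalities of vectors are taken entrywise. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are not normalized.

### B. Observation Model

We use the model of [13]. There are $m\ge2$ states $\theta_1,\dots,\theta_m$, of which $\theta_1$ is true, and $n\ge2$ agents. In round $t$, agent $i$ observes $s_{i,t}\sim\ell_i(\cdot|\theta_1)$, independently across agents and rounds. Write $\psi_{i,t}(k)=\log\ell_i(s_{i,t}|\theta_k)$.

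**A1.** For all $i$ and $k$, $|\log\ell_i(\cdot|\theta_k)|\le B$.

**A2.** The true state is identifiable by the network, that is,

$$\mathcal I:=\min_{k\ge2}\frac1n\sum_{i=1}^nD_{KL}\big(\ell_i(\cdot|\theta_1)\,\|\,\ell_i(\cdot|\theta_k)\big)>0 .$$

### C. Network Model

The matrices $W(1),W(2),\dots$ are i.i.d. with law $\mathcal W$ and independent of the signals. Each is symmetric and stochastic with positive diagonal. Let $W=\mathbb E[W(t)]$.

**A3.** The graph of $W$ is connected.

The two spectral gaps are

$$\gamma(\mathcal W)=1-\sigma_2(W),\qquad \beta(\mathcal W)=1-\sigma_2\big(\mathbb E[W(t)^2]\big).$$

Both are positive. For $0<\beta\le\gamma$, we say that the network *has gaps $(\gamma,\beta)$* if $\gamma(\mathcal W)\ge\gamma$ and $\beta(\mathcal W)\ge\beta$. Since $\mathbb E[W(t)^2]\succeq W^2$, we always have $\beta(\mathcal W)\le2\gamma(\mathcal W)$. Requiring $\beta\le\gamma$ therefore costs at most a factor of two.

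The network *has self-reliance $\alpha$* if every diagonal entry of $W(t)$ is at least $\alpha$ almost surely. In that case $I+W(t)\succeq2\alpha I$, so

$$I-W(t)^2\succeq2\alpha\,(I-W(t)),\qquad \beta(\mathcal W)\ge2\alpha\,\gamma(\mathcal W). \tag{2}$$

### D. Centralized and Decentralized Detectors

As in (1), the priors are uniform and the learning rate is one. Let $\psi_t=\frac1n\sum_i\psi_{i,t}$. Starting from zero, the two detectors compute

$$\phi_t=\phi_{t-1}+\psi_t,\qquad \phi_{i,t}=\sum_j[W(t)]_{ij}\,\phi_{j,t-1}+\psi_{i,t}.$$

Their beliefs are $\mu_t(k)\propto e^{\phi_t(k)}$ and $\mu_{i,t}(k)\propto e^{\phi_{i,t}(k)}$. We measure the effect of the network by the *discrepancy*

$$\Delta_{i,t}=\max_k\left|\log\frac{\mu_{i,t}(k)}{\mu_t(k)}\right| .$$

It bounds the per-round cost $D_{KL}(\mu_{i,t}\|\mu_t)$ of [13]. Since $\|\mu-\mathbf e_1\|_{\rm TV}=\sum_{k\ge2}\mu(k)$, it also satisfies

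$$\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\le\log\|\mu_t-\mathbf e_1\|_{\rm TV}+\Delta_{i,t}. \tag{3}$$

An *instance* is a network together with a signal structure, satisfying A1–A3.

## III. Finite-time Analysis

### A. The Expected Network Alone

We begin by showing that no choice of constants repairs (1).

**Proposition 1.** *Fix $B\ge3$, $\delta\in(0,1/2)$ and $M>0$. There are an instance with $m=2$, an agent $i$ and a time $t$ such that*

$$\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}>-\mathcal It+M\left(B\sqrt{t\log\frac2\delta}+\frac{B\log n}{\gamma(\mathcal W)}+1\right)$$

*with probability greater than $\delta$.*

The network is a complete bipartite graph with Metropolis weights, whose links are switched on and off together. Only one side receives informative signals. Each active round nearly exchanges the statistics of the two sides. The evidence held by an agent therefore fluctuates like the occupation time of a two-state Markov chain.

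### B. Networks with Two Given Gaps

The next theorem replaces (1).

**Theorem 2.** *Consider an instance whose network has gaps $(\gamma,\beta)$. Fix $i$, $t$ and $\delta\in(0,1)$, and put $L_m=\log(256m/\delta)$ and*

$$E=\min\left\{4Bt,\ \frac{8B\log n}{\gamma}+56B\sqrt{\frac{L_m}{\gamma}\min\Big\{t,\frac{L_m}{\beta}\Big\}}\right\}.$$

*With probability at least $1-\delta$, we have $\Delta_{i,t}\le E$ and*

$$\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\le-\mathcal It+\sqrt{\frac{8B^2tL_m}{n}}+E+\log m .$$

The network fluctuation is bounded by a multiple of $B\sqrt{tL_m/\gamma}$ until time $L_m/\beta$, and by a multiple of $BL_m/\sqrt{\gamma\beta}$ afterwards. The signal fluctuation has the centralized order, which is smaller than that in (1) by a factor of order $\sqrt n$.

For example, take the bipartite network above, active with probability $1/2$. Then $\gamma\asymp1$ and $\beta\asymp1/n$. At fixed $m$ and $\delta$ the discrepancy is $O(B\sqrt n)$, whereas the bound based on $\beta$ alone is of order at least $Bn\log n$.

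Every part of $E$ is needed. From now on, $L=\log(1/\delta)$.

**Theorem 3.** *There are absolute constants $c,\gamma_0,\delta_0>0$ with the following property. Let $B\ge3$, $n\ge2$, $t\ge1$, $0<\beta\le\gamma\le\gamma_0$ and $0<\delta\le\delta_0$, and put*

$$R=\min\left\{t,\ \frac{\log n}{\gamma}+\sqrt{\frac L\gamma\min\Big\{t,\frac L\beta\Big\}}\right\}.$$

*There is an instance with $m=2$, at most $n$ agents and gaps $(\gamma,\beta)$ in which, for some agent $i$, each of the events*

$$\Delta_{i,t}\ge cBR,\qquad \log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\ge-\mathcal It+cBR-\log2$$

*has probability greater than $\delta$.*

In this range of parameters, the worst-case $(1-\delta)$-quantile of the discrepancy for two states is therefore $\Theta(BR)$. The second event shows that the deviation can be in the harmful direction. Letting $\beta\to0$ identifies the best bound that uses only the gap of the expected network. It has order $B\min\{t,\ \log n/\gamma+\sqrt{tL/\gamma}\}$ and is unbounded in time.

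### C. Networks with Given Self-reliance

A floor $\alpha$ on the diagonal is a stronger assumption than $\beta\ge2\alpha\gamma$, because it forces every exchange to do some averaging. One might hope that it reduces the term $L/(\gamma\sqrt\alpha)$ from Theorem 2 to $\sqrt L/(\gamma\sqrt\alpha)$, apart from an additive $L/\gamma$. This is true for networks of bounded size and false in general.

**Theorem 4.** *Let $0<\alpha\le1/2$.*

*(a) In every instance with self-reliance $\alpha$ and $\gamma(\mathcal W)\ge\gamma>0$, for each $i$, $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_{i,t}\le\frac{CB}{\gamma}\left(\log n+L_m+\sqrt{\frac{L_m\min\{L_m,\log n\}}{\alpha}}\right).$$

*(b) Let $B\ge3$, $n\ge2$, $0<\gamma\le\gamma_0$, $0<\delta\le\delta_0$ and $\nu=\min\{L,\log n\}$. There is an instance with $m=2$, at most $n$ agents, self-reliance $\alpha$ and $\gamma(\mathcal W)\ge\gamma$ in which, for some $i$ and $t$, with probability greater than $\delta$,*

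$$\Delta_{i,t}\ge\frac{cB}{\gamma}\left(\log n+L+\frac1{\log(2+\nu)}\sqrt{\frac{L\nu}{\alpha}}\right).$$

For two states the bounds differ by a factor $O(\log(2+\nu))$, which is at most doubly logarithmic in each of $n$ and $1/\delta$. Up to this factor, the floor improves on the time-independent bound of Theorem 2 only when $\delta<1/n$.

In the example for (b), agents are indexed by vectors over a finite field, and exchanges translate the indices. Self-reliance causes a small part of each statistic to miss a translation. The missed translations form a Reed–Solomon syndrome [19]. Occasionally the network applies a decoding map that depends on a random guess. With probability greater than $\delta$, many guesses in a row are correct. Most of one agent's statistic then moves between the informative and uninformative agents as a single block, long after averaging would normally have spread it out.

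## IV. Conclusion

We studied log-linear detection over i.i.d. symmetric networks. In the worst case, the gap of the expected network governs the dependence on network size, while the geometric mean of the two gaps governs the long-run dependence on confidence. For two states, in the range of Theorem 3, the bounds match at every horizon. We leave open the factor $\log(2+\nu)$ in Theorem 4 and the optimal dependence on the number of states.

## Appendix: Omitted Proofs

The upper bounds rest on Lemma 5, and the lower bounds on Lemmas 6 and 7. A known expander construction is recalled at the end as Lemma 8. Auxiliary symbols are local to each proof.

### A. Upper Bounds

**Lemma 5.** *Let the network have gaps $(\gamma,\beta)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors, independent of the network, with $\bar\xi_t=0$ and $\|\xi_t\|_\infty\le1$. Put $Z_0=0$ and $Z_t=W(t)Z_{t-1}+\xi_t$. For all $i$, $t$ and $u>0$,*

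$$\mathbb P\left(|Z_t(i)|>\Big\lceil\frac{\log n}\gamma\Big\rceil+14\sqrt{\frac u\gamma\min\Big\{t,\frac u\beta\Big\}}\right)\le128e^{-u}.$$

For permutation matrices, the branch $\sqrt{ut/\gamma}$ is a Markov chain Chernoff bound of the type proved in [16], [17]. The additional task here is to show that averaging stops the growth of the exponential moment.

*Proof.* Note that $\bar Z_t=0$ and $\|Z_t\|_\infty\le t$. Fix $0<\lambda\le\gamma/4$ and set

$$\varepsilon=\lambda/\gamma,\qquad\rho=\lambda^2/\gamma,\qquad f=\mathbb E\xi_1,\qquad A=\mathbb Ee^{\lambda\xi_1}.$$

Then $e^{-\lambda}\le A\le e^{\lambda}$ and $A\le1+\lambda f+\lambda^2$.

*Step 1: a weight that is bounded below.* We use a one-sided version of the Poisson equation. Let $G$ minimize

$$\tfrac12\langle G,(I-W)G\rangle-\langle f-\varepsilon\mathbb 1,G\rangle\quad\text{over }G\ge0 .$$

The objective is at least $\frac\gamma2\|G^\circ\|^2-\|G^\circ\|+\varepsilon\bar G$, so a minimizer exists. Optimality gives $(I-W)G\ge f-\varepsilon\mathbb 1$, with equality where $G>0$. Where $G=0$, the left side is nonpositive. Hence $|(I-W)G|\le|f-\varepsilon\mathbb 1|\le5/4$, and so $\|G^\circ\|\le5/(4\gamma)$.

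Taking the inner product of the optimality condition with $G$ gives

$$\varepsilon\bar G=\langle f,G^\circ\rangle-\langle G,(I-W)G\rangle\le\|G^\circ\|-\gamma\|G^\circ\|^2\le\frac1{4\gamma}.$$

Thus $\lambda\bar G\le1/4$. The vector $h=\mathbb 1+\lambda WG^\circ$ therefore satisfies

$$h\ge3/4,\qquad Ah\ge1/2,\qquad \bar h=1,\qquad \|h\|\le2 .$$

Expanding $(1+\lambda f+\lambda^2)h$ and using $f+WG^\circ\le G^\circ+\varepsilon\mathbb 1$, we get

$$Ah\le\mathbb 1+\lambda G^\circ+(\rho+\lambda^2)\mathbb 1+\tfrac54\lambda^2|WG^\circ| .$$

Applying $W$ yields

$$W(Ah)\le h+\zeta\quad\text{for a vector }\zeta\text{ with }\|\zeta\|\le4\rho. \tag{4}$$

*Step 2: a potential.* Define the deterministic vectors

$$a_t=\mathbb Ee^{\lambda Z_t},\qquad d_t=\mathbb E\big[W(t+1)e^{\lambda Z_t}-e^{\lambda W(t+1)Z_t}\big].$$

Jensen's inequality gives $d_t\ge0$, and independence gives $a_{t+1}=A(Wa_t-d_t)$. By (4),

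$$\langle h,a_{t+1}\rangle\le\langle h,a_t\rangle+4\rho\|a_t\|-\tfrac12\bar d_t .$$

The operator norm of $W-\gamma J$ is at most $1-\gamma$, and $e^\lambda\le1+\gamma/2$. Since $0\le a_{t+1}\le e^\lambda Wa_t$, it follows that

$$\|a_{t+1}\|\le(1-\gamma/2)\|a_t\|+\tfrac32\gamma\,\bar a_t .$$

Let $U_t=\langle h,a_t\rangle+16\varepsilon^2\|a_t\|$. Then $U_0\le2$ and $\frac34\bar a_t\le U_t\le3\|a_t\|$. The last two displays give

$$U_{t+1}\le U_t-4\rho\|a_t\|+24\rho\bar a_t-\tfrac12\bar d_t\le(1-\rho)U_t+24\rho\bar a_t-\tfrac12\bar d_t .$$

Repeat the construction for $-\xi_t$, and mark its quantities with a prime. Put $V_t=U_t+U_t'$ and $S_t=\bar a_t+\bar a_t'$. Then $V_0\le4$, $2\le S_t\le\frac43V_t$, and

$$V_{t+1}\le(1-\rho)V_t+24\rho S_t-\tfrac12(\bar d_t+\bar d_t'). \tag{5}$$

Dropping the last term gives

$$S_t\le6e^{31\rho t}. \tag{6}$$

*Step 3: the effect of averaging.* Let $v_\pm=e^{\pm\lambda Z_t/2}$ and $y=(v_+-v_-)/2$. Jensen's inequality gives $e^{\lambda W(t+1)Z_t}\le(W(t+1)v_+)^2$. Hence

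$$\bar d_t\ge\mathbb E\big[\|v_+\|^2-\|W(t+1)v_+\|^2\big]\ge\beta\,\mathbb E\|v_+^\circ\|^2 .$$

The same holds for $\bar d'_t$ and $v_-$, so $\bar d_t+\bar d_t'\ge2\beta\,\mathbb E\|y^\circ\|^2$.

We claim that $|\bar y|\le\|y^\circ\|$. Let $g=\operatorname{arsinh}$. The vector $g(y)=\lambda Z_t/2$ has average zero. By symmetry we may assume $\bar y>0$. For every real $x$,

$$g(\bar y)-g(x)\le2\,\frac{g(\bar y)}{\bar y}\,(\bar y-x)_+ .$$

For $x\ge0$ this follows from monotonicity and concavity. For $x<0$ it follows from $g(|x|)\le g(\bar y)(1+|x|/\bar y)$. Averaging over $x=y(j)$ gives $\bar y\le\frac1n\sum_j|y(j)-\bar y|\le\|y^\circ\|$, as claimed.

Thus $2\|y^\circ\|^2\ge\|y\|^2$, while $\mathbb E\|y\|^2=(S_t-2)/4$. Substituting in (5),

$$V_{t+1}\le(1-\rho)V_t+48\rho+(24\rho-\beta/8)(S_t-2).$$

If $\rho\le\beta/192$, induction gives $V_t\le48$. Therefore

$$S_t\le64\quad\text{for all }t,\text{ whenever }\rho\le\beta/192. \tag{7}$$

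*Step 4: a single agent.* Let $r=\lceil\log n/\gamma\rceil$. We may assume $t>r$. The product $\Pi=W(t)\cdots W(t-r+1)$ is independent of $Z_{t-r}$, and $\|Z_t-\Pi Z_{t-r}\|_\infty\le r$. The entries of $\mathbb E\Pi=W^r$ are at most $1/n+(1-\gamma)^r\le2/n$. The inequalities of Markov and Jensen give

$$\mathbb P(|Z_t(i)|>r+x)\le2S_{t-r}\,e^{-\lambda x}.$$

For $x=14u/\sqrt{\gamma\beta}$, take $\lambda=\sqrt{\gamma\beta}/14$. By (7), the bound is at most $128e^{-u}$.

For $x=14\sqrt{ut/\gamma}$, we may assume $x<t$. Take $\lambda=\gamma x/(62t)$. By (6), the bound is at most $12e^{-\gamma x^2/(124t)}\le12e^{-u}$. ∎

***Proof of Theorem 2.*** For each state $k$, apply Lemma 5 with $u=L_m$ and

$$\xi_t(i)=\frac{\psi_{i,t}(k)-\psi_t(k)}{2B},\qquad Z^{k}_t(i)=\frac{\phi_{i,t}(k)-\phi_t(k)}{2B}.$$

The logarithms of the normalizing constants of $\mu_{i,t}$ and $\mu_t$ differ by at most $\|\phi_{i,t}-\phi_t\|_\infty$. Hence

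$$\Delta_{i,t}\le4B\max_k|Z^k_t(i)|. \tag{8}$$

Since $\lceil\log n/\gamma\rceil\le2\log n/\gamma$, a union bound gives $\Delta_{i,t}\le E$ with probability at least $1-\delta/2$.

For $k\ge2$, the difference $\phi_t(k)-\phi_t(1)$ has mean at most $-\mathcal It$. It is a sum of $nt$ independent terms, each in an interval of length $4B/n$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these differences are at most $-\mathcal It+\sqrt{8B^2tL_m/n}$. The theorem follows from (3) and $\mu_t(k)\le e^{\phi_t(k)-\phi_t(1)}$. ∎

***Proof of Theorem 4(a).*** Put $u=L_m$. If $u\le\log n$, apply Theorem 2 with $\beta=2\alpha\gamma$. Suppose that $u>\log n$, and fix one of the processes $Z=Z^k$.

Let $y_0=\mathbf e_i-\mathbb 1/n$ and $y_{\tau+1}=W(t-\tau)y_\tau$. Define

$$q_\tau=\frac{\langle y_\tau,(I-W(t-\tau))y_\tau\rangle}{\|y_\tau\|^2}\in[0,2],$$

with $q_\tau=1$ if $y_\tau=0$. Given the matrices used to form $y_\tau$, the mean of $q_\tau$ is at least $\gamma$. Since $e^{-q/2}\le1-q/4$ on $[0,2]$, the process $\exp(\gamma\tau/4-\frac12\sum_{l<\tau}q_l)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-u}$,

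$$\sum_{l<\tau}q_l\ge\gamma\tau/2-2u\quad\text{for all }\tau\le t .$$

By (2), $\|y_\tau\|_1\le\sqrt n\exp(-\alpha\sum_{l<\tau}q_l)$. Set $N=\lceil4(u+\alpha^{-1}\log n)/\gamma\rceil$. On the event above, $\|y_{jN}\|_1\le2^{1-j}$ whenever $jN\le t$.

Split the rounds into blocks $j=0,1,\dots$ of length $N$, counting backward from $t$. The earliest block may be shorter. Let $Z^{(j)}$ be the result of running the recursion from zero through block $j$. Each $Z^{(j)}$ has average zero, so

$$Z_t(i)=\sum_jy_{jN}^\top Z^{(j)}.$$

Apply Lemma 5 to every coordinate of $Z^{(j)}$, with parameter $u+\log n+j+1\le3u(j+1)$. With probability at least $1-128e^{-u}$, for all $j$,

$$\|Z^{(j)}\|_\infty\le\frac{2\log n}\gamma+14\sqrt{\frac{3u(j+1)N}{\gamma}} .$$

Summing against $2^{1-j}$ gives $|Z_t(i)|\le C\gamma^{-1}(u+\sqrt{u\log n/\alpha})$, except with probability $129e^{-u}\le\delta/m$. Now use (8). ∎

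### B. Lower Bounds

Call $f\in\{-1,1\}^n$ *balanced* if $\bar f=0$. Given such an $f$ and an agent $i$, define

$$b_\tau=\mathbf e_i^\top W(1)\cdots W(\tau)f\in[-1,1],\qquad D_t=\sum_{\tau=0}^{t-1}b_\tau .$$

We associate a two-state signal structure with $f$. Under $\theta_1$ every signal is a fair bit. Under $\theta_2$ the signal of agent $j$ is a fair bit if $f(j)=1$, and has law $(e^{-B},1-e^{-B})$ if $f(j)=-1$. For $B\ge3$, A1 and A2 hold, and

$$2\mathcal I=-\tfrac12\log\big(4e^{-B}(1-e^{-B})\big)\ge B/4 .$$

**Lemma 6.** *For this signal structure and every $x\ge0$, each of the events*

$$\Delta_{i,t}\ge Bx/16,\qquad\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\ge-\mathcal It+Bx/8-\log2$$

*has probability at least $\frac12\mathbb P(D_t\ge x)$.*

*Proof.* Let $\omega=\phi_{i,t}(1)-\phi_{i,t}(2)$ and $\omega^*=\phi_t(1)-\phi_t(2)$. Then

$$\Delta_{i,t}\ge\tfrac12|\omega^*-\omega|,\qquad\log\|\mu_{i,t}-\mathbf e_1\|_{\rm TV}\ge-\max\{\omega,0\}-\log2. \tag{9}$$

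The signals of round $t-\tau$ enter $\omega$ with weights $\mathbf e_i^\top W(t)\cdots W(t-\tau+1)$. Reversing the order of the first $t$ matrices preserves their law. After this relabeling, the total weight on informative agents is $(1-b_\tau)/2$.

Conditionally on the network, $\omega$ therefore has mean $\mathcal I(t-D_t)\ge0$, and $\omega^*-\omega$ has mean $\mathcal ID_t$. Both are affine functions of independent fair bits, so both are symmetric about their means. The claim follows from (9). ∎

***Proof of Proposition 1.*** Let $h=t^2$ and $n=2h$, and let $\mathsf A$ be the adjacency matrix of $K_{h,h}$. In each round the matrix is $(I+\mathsf A)/(h+1)$ with probability $p\le1/2$, and $I$ otherwise. The nontrivial eigenvalues of $W$ are $1-\frac{ph}{h+1}$ and $1-\frac{2ph}{h+1}$. Hence $\gamma(\mathcal W)\ge p/2$.

Let $f$ equal $1$ on the side containing $i$ and $-1$ on the other side. If $N_\tau$ counts the active rounds up to $\tau$, then $b_\tau=(-\frac{h-1}{h+1})^{N_\tau}$. Thus $D_t$ differs from $\sum_{\tau<t}(-1)^{N_\tau}$ by at most $t^2/h=1$. By the central limit theorem for a two-state Markov chain, $D_t/\sqrt t$ converges in law to $\mathcal N(0,(1-p)/p)$.

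Choose $\kappa>1$ with $(1-\kappa^{-2})/2>\delta$, and put $M'=M\sqrt{\log(2/\delta)}+1$. In the proof of Lemma 6, the conditional variance of $\omega$ is at most $B^2t$. So $\omega\le\mathcal I(t-D_t)+\kappa B\sqrt t$ with conditional probability at least $1-\kappa^{-2}$.

Taking first $p$ small and then $t$ large makes $\mathbb P(D_t\ge8(\kappa+M')\sqrt t)$ arbitrarily close to $1/2$. Consequently $\omega\le\mathcal It-M'B\sqrt t$ with probability greater than $\delta$. For large $t$ the right side is positive, and $B\sqrt t>M(2B\log n/p+1)+\log2$. Now apply (9). ∎

The remaining proofs use a standard change of measure. In each example the matrix of a round is determined by a label from a finite set, and the labels are i.i.d. under $\mathbb P$. We set $\operatorname{sgn}0=1$.

**Lemma 7.** *Let $\alpha\in[0,1/2]$ and $p,\varepsilon\in(0,1]$. Let $\mathbb Q$ be a law of the first $T$ labels with $D_{KL}(\mathbb Q\|\mathbb P)\le H$. Suppose that under $\mathbb Q$ a set $\mathcal K$ of at most $K$ rounds is drawn at the outset. Suppose also that, for $\tau+1\notin\mathcal K$, given $\mathcal K$ and the first $\tau$ labels,*

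$$b_{\tau+1}=\begin{cases}-(1-2\alpha)b_\tau&\text{with probability }\frac p2(1-\varepsilon\operatorname{sgn}b_\tau),\\ b_\tau&\text{otherwise.}\end{cases} \tag{10}$$

*If $\mathbb E_{\mathbb Q}|b_\tau|\ge7/8$ for all $\tau<T$ and $\varepsilon pT\ge64(\sqrt{pT}+K)$, then*

$$\mathbb P(D_T\ge\varepsilon T/4)\ge e^{-2H}/4 .$$

*Proof.* Put $\kappa=(1-\alpha)p\in[p/2,1]$. By (10),

$$Y=\sum_{\tau<T:\ \tau+1\notin\mathcal K}\big[b_{\tau+1}-b_\tau+\kappa(b_\tau-\varepsilon|b_\tau|)\big]$$

is a sum of martingale differences under $\mathbb Q$, and $\mathbb E_{\mathbb Q}Y^2\le4pT$. Restoring the omitted rounds and telescoping gives

$$\kappa\Big(D_T-\varepsilon\sum_{\tau<T}|b_\tau|\Big)\ge Y-4K-2 .$$

Chebyshev's inequality gives $\mathbb Q(|Y|\le4\sqrt{pT})\ge3/4$. Markov's inequality, applied to $\sum_{\tau<T}(1-|b_\tau|)$, gives $\mathbb Q(\sum_{\tau<T}|b_\tau|\ge T/2)\ge3/4$. On the intersection $\mathcal E$ of these events,

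$$D_T\ge\frac{\varepsilon T}2-\frac{8\sqrt{pT}+8K+4}{p}\ge\frac{\varepsilon T}4 .$$

Data processing gives $H\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Since $\mathbb Q(\mathcal E)\ge1/2$, the claim follows. ∎

From here on, $\gamma_0=2^{-11}$ and $u=L/8$, and $\delta_0$ is small enough that $u\ge128^2$. In particular $e^{-4u}/4>2\delta$. By Lemma 6, it suffices to bound $D_t$ from below with probability at least $e^{-4u}/4$.

***Proof of Theorem 3.*** We have $R\le R_1+R_2$, where

$$R_1=\min\Big\{t,\sqrt{\tfrac L\gamma\min\{t,\tfrac L\beta\}}\Big\},\qquad R_2=\min\Big\{t,\frac{\log n}\gamma\Big\}.$$

We give an example for each term and use the larger one.

*The term $R_1$.* Take two agents, $f=(1,-1)^\top$ and $i=1$. Let $P$ be the matrix that swaps the agents, and let $\alpha>0$ be small. In each round use $J$ with probability $\beta$, $\alpha I+(1-\alpha)P$ with probability $\gamma$, and $I$ otherwise. Then $\gamma(\mathcal W)=\beta+2(1-\alpha)\gamma\ge\gamma$ and $\beta(\mathcal W)\ge\beta$. Replacing $\alpha$ by zero changes $D_t$ by at most $\alpha t^2$, so it is enough to analyze $\alpha=0$.

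Let $N$ be the first round that uses $J$, and let $T=\min\{t,N\}$. Given $N$, $D_t$ is the sum of the first $T$ values of a $\pm1$ chain. This chain starts at $1$ and flips with probability $p/2:=\gamma/(1-\beta)$, so $p\le4\gamma$.

If $pT\le u$, the chain never flips with probability at least $e^{-u}$. Otherwise apply Lemma 7 to the chain, with $K=0$, $\varepsilon=\sqrt{u/(pT)}$ and $\mathbb Q$ defined by (10). Each round contributes at most $p\varepsilon^2$ to the divergence, so we may take $H=u$. In both cases,

$$\mathbb P\Big(D_t\ge\tfrac14\min\{T,\sqrt{uT/p}\}\ \Big|\ N\Big)\ge e^{-2u}/4 .$$

Moreover, $\mathbb P(N\ge u/\beta)\ge(1-\beta)^{u/\beta}\ge e^{-2u}$. On that event $T\ge\min\{t,u/\beta\}$. Since $\beta\le\gamma$, the displayed lower bound on $D_t$ is then at least $cR_1$.

*The term $R_2$.* If $n<100$ or $\gamma t<3$, then $R_2\le5\min\{t,1/\gamma\}\le5R_1$. Otherwise let $n'$ be the largest even square not exceeding $n$, and put $v=\min\{\gamma t,\log n'\}$. Then $v\ge3$ and $v\ge\gamma R_2/2$.

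Use the fixed matrix $W=(1-9\gamma)I+9\gamma\mathsf A/8$, where $\mathsf A$ is given by Lemma 8 on $n'$ vertices. It is positive semidefinite, has self-reliance $1/2$, and has gaps $(\gamma,\gamma)$.

Fix an agent $i$, and let $g(j)$ be the graph distance from $i$ to $j$. Every entry of $W^t\mathbf e_i$ is at most $2e^{-v}$. The ball of radius $v/5$ around $i$ has at most $9^{v/5}\le e^{v/2}$ vertices, so it carries mass at most $1/2$. Hence $g^\top W^t\mathbf e_i\ge v/10$.

Let $w=\sum_{\tau<t}W^\tau\mathbf e_i$, and let $w_0$ be a median of its entries. Take $f=1$ on the half of the agents with the largest entries of $w$, and $f=-1$ elsewhere. Then $D_t=\|w-w_0\mathbb 1\|_1$. The vector $(W-I)g$ has sum zero and entries bounded by $9\gamma$ in absolute value. Therefore

$$\frac v{10}\le g^\top(W^t-I)\mathbf e_i=(w-w_0\mathbb 1)^\top(W-I)g\le9\gamma D_t ,$$

which gives $D_t\ge R_2/180$. ∎

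***Proof of Theorem 4(b).*** Again it suffices to treat each term separately. For $L/\gamma$ we use the disconnection event of [6]. Let two agents use $J$ with probability $\gamma$ and $I$ otherwise. At $t=\lceil u/\gamma\rceil$ we have $D_t=t$ with probability at least $e^{-2u}$. The expander above gives the term $\log n/\gamma$ when $n\ge100$. For smaller $n$ that term is at most $L/\gamma$. It remains to obtain the third term.

The translations below come from the powering construction of small-bias sets by Alon et al. [18]. The idea of moving noise into disposable registers by reversible maps is borrowed from algorithmic cooling [20].

*Step 1: parameters.* For an integer $K\ge1$, let $r=\lceil\log_2K\rceil+5$ and $d=2rK+1$, and let $q$ be a power of two with $2d<q\le4d$. For an absolute constant $C_1$,

$$\max\big\{128K,\ d\log q,\ K\log(eKq^{2r})\big\}\le C_1K\log^2(3K). \tag{11}$$

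Choose the largest $K$ for which the right side is at most $\min\{u,\log n\}$. Set $K=0$ if there is none. In either case, $K'=\max\{K,1\}$ satisfies $K'\ge c\nu/\log^2(2+\nu)$. Put

$$p=8\gamma,\qquad N=\Big\lfloor\frac1{128\alpha p}\Big\rfloor\ge4,\qquad T=K'N,$$

so that $pT\ge K'/(256\alpha)$.

If $pT<u$, then $\sqrt{uK'/\alpha}\le16u$, and the third term is dominated by $L/\gamma$. Assume therefore that $pT\ge u$, and let $\varepsilon=\sqrt{u/(pT)}$. Then

$$\varepsilon pT\ge\max\{128\sqrt{pT},\,u\}\ge64(\sqrt{pT}+K).$$

We will verify the other hypotheses of Lemma 7 with $H=2u$. This will finish the proof, because

$$\frac{\varepsilon T}4=\frac{\sqrt{upT}}{4p}\ge\frac c\gamma\sqrt{\frac{LK'}\alpha}.$$

Steps 2–4 assume $K\ge1$, and Step 5 treats $K=0$.

*Step 2: the network.* The agents are the vectors $v\in\mathbb F_q^d$. By (11) there are at most $n$ of them. Divide the first $d-1$ coordinates into $K$ consecutive blocks of length $2r$, and write $v^{[j]}$ for block $j$. Let $\chi:\mathbb F_q\to\{-1,1\}$ be a nontrivial additive character. Define $f(v)$ to be $\chi$ of the last coordinate of $v$, which is balanced. Let $i$ be the zero vector.

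A *generator* is a vector

$$g(a,y)=y\,(1,a,\dots,a^{d-1}),\qquad a\in\mathbb F_q\setminus\{0\},\quad y\in\mathbb F_q .$$

A sum of at most $r$ generators is determined by any one of its blocks. To see this, write the difference of two such sums using at most $2r$ distinct nonzero values of $a$. If $2r$ consecutive coordinates vanish, the resulting Vandermonde system forces every coefficient to vanish.

For $z\in\mathbb F_q^{2r}$, define $\operatorname{dec}_j(z)$ as follows. If a sum of at most $r$ generators has $j$-th block $z$, take that sum and set its first $j$ blocks to zero. If there is no such sum, take zero. A *repair* is a map

$$v\mapsto v+\operatorname{dec}_j(v^{[j]}+z),\qquad j\in[K],\quad z\in\mathbb F_q^{2r}.$$

It leaves block $j$ unchanged, and the field has characteristic two, so it is an involution. Each *translation* $v\mapsto v+g(a,y)$ is also an involution.

In each round, with probability $1/N$, choose a repair with uniform $(j,z)$. Otherwise choose a translation with uniform $(a,y)$ with probability $p$, and the identity with probability $1-p$. If $P$ is the permutation matrix of the chosen map, use the matrix $\alpha I+(1-\alpha)P$. It is symmetric and stochastic, with self-reliance $\alpha$.

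The average of the translation matrices has the characters $v\mapsto\chi(\sum_{l=0}^{d-1}c_lv_l)$ as eigenvectors. Averaging over $y$ shows that the eigenvalue equals the probability that $\sum_lc_la^l=0$. For a nontrivial character this is at most $(d-1)/(q-1)\le1/2$. Since $I-P\succeq0$ for every involution, on $\mathbb 1^\perp$ we have

$$I-W\succeq(1-\alpha)(1-1/N)\frac p2\,I\succeq\gamma I .$$

The identity is chosen with probability at least $1/2$, so $W\succeq0$. Hence $\gamma(\mathcal W)\ge\gamma$.

*Step 3: the law $\mathbb Q$.* Let $F_\tau$ be the sum of the translation vectors used up to round $\tau$. Divide $[T]$ into $K$ windows of length $N$. Form $\mathcal K$ by choosing one uniform round in each window, independently. The labels are then generated as follows.

- In the chosen round $\tau$ of window $j$, apply the repair $(j,F_{\tau-1}^{[j]})$.
- In any other round $\tau+1$, apply a translation with probability $p$ and the identity otherwise. Draw $(a,y)$ with density $1+\varepsilon\operatorname{sgn}(b_\tau)f(g(a,y))$ relative to the uniform law.

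Under the uniform law, $f(g(a,y))$ is a fair sign. Because $f$ is a character, a translation by $g$ multiplies $b_\tau$ by $\alpha+(1-\alpha)f(g)$. Thus (10) holds.

Forcing the repairs contributes a factor $Kq^{2r}(1-1/N)^{-(N-1)}\le eKq^{2r}$ per window to $d\mathbb Q/d\mathbb P$. The tilt contributes at most $p\varepsilon^2$ per round to the divergence. By (11),

$$D_{KL}(\mathbb Q\|\mathbb P)\le K\log(eKq^{2r})+\varepsilon^2pT\le2u .$$

*Step 4: the repairs keep $|b_\tau|$ large.* Consider a walker with $X_0=0$. In each round it *skips* the chosen map with probability $\alpha$ and executes it otherwise, using coins independent of the labels. Then $b_\tau=\mathbb E[f(X_\tau)\mid\text{labels}]$. Since $|b_\tau|\ge f(F_\tau)b_\tau$,

$$\mathbb E_{\mathbb Q}|b_\tau|\ge1-2\,\mathbb Q(\text{the last coordinate of }X_\tau+F_\tau\text{ is nonzero}). \tag{12}$$

Let $Y_\tau$ count the skipped translations up to round $\tau$ since the most recent executed repair, or since time zero if there was none. Suppose that $Y_{\tau'-1}\le r$ for every $\tau'\in\mathcal K$. We claim that, just after an executed repair with index $j$, the vector $X+F$ vanishes beyond block $j$.

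The claim holds at time zero with $j=0$. Suppose that it holds for $j$, and that the next executed repair has index $j'>j$. Just before that repair, $X+F$ agrees beyond block $j$ with the sum of the at most $r$ generators skipped in between. The argument of $\operatorname{dec}_{j'}$ is $(X+F)^{[j']}$. The repair therefore cancels this sum beyond block $j'$, which proves the claim. If in addition $Y_\tau=0$, the last coordinate of $X_\tau+F_\tau$ is zero.

To bound the probabilities, condition on $\mathcal K$ and fix $\tau$. Let $\Gamma$ be the number of consecutive skipped repairs, counting backward from $\tau$. Then $\mathbb Q(\Gamma\ge l)\le2^{-l}$, and $Y_\tau$ counts over at most $(\Gamma+2)N$ rounds.

The tilt does not change the probability of a translation. Each round outside $\mathcal K$ is therefore a skipped translation with probability $\alpha p$, independently of the other such rounds and of the coins used at repairs. Given those coins, $Y_\tau$ is binomial with mean at most $(\Gamma+2)/128$. Hence

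$$\mathbb E_{\mathbb Q}Y_\tau\le\frac3{128},\qquad\mathbb E_{\mathbb Q}2^{Y_\tau}\le\mathbb E_{\mathbb Q}e^{(\Gamma+2)/128}\le\frac{e^{1/64}}{2-e^{1/128}}\le2 .$$

It follows that $\mathbb Q(Y_\tau>r)\le2^{-r}\le1/(32K)$. By a union bound over the $K$ repairs, the probability in (12) is at most $1/32+3/128<1/16$. Thus $\mathbb E_{\mathbb Q}|b_\tau|\ge7/8$, and Lemma 7 applies.

*Step 5: the case $K=0$.* Use the same construction on $\mathbb F_2$, with $f(v)=(-1)^v$, uniform translations and no repairs. The gap is $(1-\alpha)p\ge\gamma$, (10) holds, and the divergence is at most $u$. The walker skips a translation in the first $T=N$ rounds with probability at most $\alpha pN\le1/128$. So (12) again gives $\mathbb E_{\mathbb Q}|b_\tau|\ge7/8$, and Lemma 7 applies. ∎

**Lemma 8 (Margulis, Gabber and Galil; see [21, Section 8]).** *For every integer $h\ge2$ there is an $8$-regular undirected multigraph on $h^2$ vertices whose adjacency matrix $\mathsf A$ has second largest eigenvalue at most $5\sqrt2$.*
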